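# On nearest neighbor density estimation from functional data: a short proof of √n asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Llop, Forzani and Fraiman showed that a nearest neighbor estimator built from the occupation times of $n$ independent trajectories is asymptotically normal at rate $\sqrt n$. We give a short proof of this theorem under the same hypotheses. The estimator is a zero of a monotone sum of bounded i.i.d. terms, and we expand the exponential moment of one term to second order. At an imaginary argument the expansion gives the limit law. At a real argument it gives strong consistency and strong rates together. We also correct the parameter of the limit law in the published statement.

*AMS subject classifications:* 62G07, 62G20.

*Keywords:* Functional data, density estimation, nearest neighbors, occupation measure.

## 1. Introduction

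A curve observed in continuous time can say much more about its marginal distribution than a single measurement does. Castellana and Leadbetter [3] made this precise: for stationary processes with sufficiently irregular paths, the marginal density can be estimated at a parametric rate.

We consider $n$ independent curves from the model
$$X(t)=\mu(t)+e(t),\qquad t\in T, \tag{1}$$
where $\mu$ is deterministic and the centered variables $e(t)$ share an unknown density $f_e$.

For observations in $\mathbb R^d$, nearest neighbor density estimation goes back to Loftsgaarden and Quesenberry [8]. Wagner [10] obtained strong consistency, and Moore and Yackel [9] showed how to transfer consistency results from kernel estimators. Limit theory for weighted versions is given by Biau et al. [1]. For one long trajectory, parametric rates were studied further by Blanke and Bosq [2], and Labrador [5,6] introduced the estimator in which occupation time replaces the number of neighbors.

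Llop, Forzani and Fraiman [7] adapted this estimator to independent trajectories. Their main result is its $\sqrt n$ asymptotic normality, and theirs is the only proof we know. They first turn deviations of the estimator into deviations of an occupation sum. Three separate computations follow: two apply Bernstein's inequality to obtain consistency and rates, and the third applies Lindeberg's theorem and evaluates a standardized threshold.

We keep the first step, which is classical [9,10], in the form used by Huber [4] for monotone estimating equations. The simplification lies in the rest. We center each occupation time at its *target value* instead of its mean. The threshold is then always zero, and the bias, the deviation and the variance all appear in one formula, (A.2) below. That formula is the second-order expansion familiar from the classical proofs of exponential inequalities and of the central limit theorem. Used directly, it replaces all three computations, and neither Bernstein's inequality nor Lindeberg's theorem is needed.

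Section 2 states the results for stationary processes, numbered as in [7]. Section 3 records a consequence for a time-dependent mean. The Appendix contains the proofs.

## 2. The density estimator for stationary processes

### 2.1. Preliminaries

Let $T$ be a bounded interval of length $|T|>0$, and let $e_1,\dots,e_n$ be copies of a measurable process $\{e(t):t\in T\}$ with continuous paths. Write
$$\lambda(A,e)=\int_T \mathbb I_A(e(t))\,dt,\qquad I_{(x,r)}=[x-r,x+r].$$
The process admits a local time if $\lambda(\cdot,e)$ is almost surely absolutely continuous. Given a real number $0<k_n<n|T|$, define the radius $H_n=H_n(x)$ and the estimator by
$$\sum_{j=1}^n\lambda(I_{(x,H_n)},e_j)=k_n,\qquad \hat f_e(x)=\frac{k_n}{2n|T|H_n}. \tag{2}$$
When there is a local time, the sum in (2) is a continuous nondecreasing function of the radius, going from $0$ to $n|T|$. Hence a solution $H_n>0$ exists. We take the smallest one, although Theorems 1–3 hold for any measurable choice.

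We write $W_n\to0$ a.co. (almost completely) if $\sum_nP(|W_n|>\epsilon)<\infty$ for every $\epsilon>0$.

### 2.2. General assumptions

The hypotheses are labeled as in [7].

**H1** The processes $e_j$ are independent copies of $e$, and $e$ admits a local time.

**H2** All the variables $e(t)$, $t\in T$, have the same density $f_e$.

**H3** $k_n/n\to0$, and $\sum_n\exp(-ck_n)<\infty$ for every $c>0$.

**H4** $f_e$ is Lipschitz.

**H5** At the point $x$ under study there is a number $c_0(x)>0$ such that, with $c_n=k_n/n$,
$$\frac{\operatorname{var}\lambda(I_{(x,cc_n)},e)}{(cc_n)^2}\to c_0^2(x)\qquad\text{for every }c>0.$$

**Remark 1.** In [7], H5 is written in terms of the joint densities $f_{st}$ of $(e(s),e(t))$. The expression there equals ours, since Fubini's theorem gives
$$\operatorname{var}\lambda(I,e)=\int_{T\times T}\int_{I\times I}\big(f_{st}(u,v)-f_e(u)f_e(v)\big)\,du\,dv\,ds\,dt.$$
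That paper also identifies the limit with $J(x)=\int_{T\times T}(f_{st}(x,x)-f_e^2(x))\,ds\,dt$. We need no formula for the limit. (When the densities are continuous and the limit can be taken under the time integrals, its value is $4J(x)$, because the interval has length $2cc_n$.)

### 2.3. Consistency, rates and the limit law

**Theorem 1** (Strong consistency)**.** *Assume H1–H3. Then $\hat f_e(x)-f_e(x)\to0$ a.co. at every Lebesgue point of $f_e$. In particular, this holds for almost every $x$, and at every point of continuity.*

**Theorem 2** (Strong rates)**.** *Assume H1, H2, H4 and H5, and let $f_e(x)>0$. Let $v_n\to\infty$ be positive numbers such that $v_nk_n/n\to0$ and $\sum_n\exp(-ck_n/v_n)<\infty$ for every $c>0$. Then*
$$v_n\big(\hat f_e(x)-f_e(x)\big)\to0\quad\text{a.co.}$$

**Remark 2.** The condition $f_e(x)>0$ is implicit in [7], whose display (A.8) requires it. It also follows from H5 as written there, provided the values $f_{st}(x,x)$ refer to densities continuous at $(x,x)$. Indeed, $J(x)>0$ then forces some $f_{st}$ to be bounded away from zero near $(x,x)$, so its marginal $f_e$ is bounded away from zero near $x$.

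The main theorem needs no positivity assumption.

**Theorem 3** (Asymptotic normality)**.** *Assume H1 and H2, and let $f_e$ have two bounded derivatives. Suppose that $k_n/\sqrt n\to\infty$ and $k_n/n^{3/4}\to0$. Then, at every $x$ where H5 holds,*
$$\sqrt n\,\big(\hat f_e(x)-f_e(x)\big)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \sigma=\frac{c_0(x)}{2|T|}.$$

**Remark 3.** The limit is printed in [7] as $\mathcal N(0,2|T|/c_0(x))$. The proof there leads to the distribution function $\tau\mapsto\Phi(2|T|\tau/c_0(x))$, where $\Phi$ is the standard normal distribution function. This is the law stated above, so the printed parameter is $1/\sigma$. Scaling confirms that it cannot be the variance or the standard deviation: replacing $(e,x)$ by $(2e,2x)$ halves both the estimation error and $c_0$.

## 3. The density estimator for non-stationary processes

In model (1), $X(t)$ has density $f_{X_t}(x)=f_e(x-\mu(t))$. Let $\bar X_n$ and $\bar e_n$ be the sample mean curves. The estimator $\hat f_{X_t}(x)$ of [7] applies (2) to the residual curves $X_j-\bar X_n$ at the point $x-\bar X_n(t)$. We use the smallest radius whose total occupation time is at least $k_n$.

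**Corollary 4.** *Fix $t$ and $x$. Suppose that the hypotheses of Theorem 2 hold at $x-\mu(t)$, and that $v_n(n/k_n)\sup_{s\in T}|\bar e_n(s)|\to0$ a.co. Then $v_n(\hat f_{X_t}(x)-f_{X_t}(x))\to0$ a.co.*

**Remark 4.** Theorem 4 of [7] states the condition on $\bar e_n$ at the single time $t$. Its proof, however, uses the bound inside an integral over all times, which is why we write the supremum. We make no claim under the pointwise condition.

## 4. Conclusions

The three limit theorems for the stationary estimator follow from the sign of one sum and the exponential moment of one of its terms. The two conditions on $k_n$ in Theorem 3 can be read off the expansion (A.2): $k_n/n^{3/4}\to0$ removes the bias from its linear term, and $k_n/\sqrt n\to\infty$ removes the remainder from its quadratic term. Assumption H5 supplies the quadratic coefficient, and the local time serves only to define the estimator.

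## Appendix

Fix $x$ and write $\theta=f_e(x)$, $\hat f=\hat f_e(x)$ and $p=k_n/(n|T|)\in(0,1)$. In each theorem $p\to0$. For $h>0$ put
$$Z_j(h)=\frac{\lambda(I_{(x,h/2)},e_j)}{|T|},\qquad \bar f(h)=\frac1h\int_{x-h/2}^{x+h/2}f_e(u)\,du.$$
Then $Z_j(h)$ lies in $[0,1]$ and is nondecreasing in $h$. By H2 and Fubini's theorem, $\mathbb EZ_j(h)=h\bar f(h)$.

For a trial value $y>0$, which may depend on $n$, set
$$h=p/y,\qquad \xi=Z_1(h)-p,\qquad S_n(y)=\sum_{j=1}^n\big(Z_j(h)-p\big).$$
The function $S_n$ is nonincreasing, and (2) says that $S_n(\hat f)=0$. Hence
$$\hat f\le y\ \Rightarrow\ S_n(y)\le0,\qquad\qquad \hat f\ge y\ \Rightarrow\ S_n(y)\ge0. \tag{A.1}$$
Since $|\xi|\le1$, we have $|\mathbb E\xi^m|\le\mathbb E\xi^2$ for $m\ge2$. Also $\sum_{m\ge3}1/m!<1/2$. The exponential series therefore gives, for complex $z$ with $|z|\le1$,
$$\mathbb E\exp(z\xi)=1+zh\big(\bar f(h)-y\big)+z^2\big(\tfrac12+\rho\big)\mathbb E\xi^2,\qquad|\rho|\le|z|/2. \tag{A.2}$$

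Assumption H5 concerns windows that are fixed multiples of $p$. The next lemma allows the multiple to vary with $n$, a step used without proof in [7].

**Lemma 5.** *Assume H2 and H5, with $f_e$ continuous at $x$ and $p\to0$. If $y=y_n\to\theta>0$, then $\mathbb E\xi^2/h^2\to\sigma^2$.*

**Proof.** H5 says that $\operatorname{var}Z_1(cp)/(cp)^2\to\sigma^2$ for every $c>0$. Thus
$$\mathbb EZ_1(cp)^2/p^2\to c^2(\sigma^2+\theta^2).$$
The left side is nondecreasing in $c$. Squeezing $1/y_n$ between constants on either side of $1/\theta$, we get $\mathbb EZ_1(h)^2/h^2\to\sigma^2+\theta^2$. Consequently
$$\mathbb E\xi^2/h^2=\mathbb EZ_1(h)^2/h^2-2y\bar f(h)+y^2\to\sigma^2.\qquad\square$$

**Proof of Theorems 1 and 2.** For Theorem 1 put $v_n=1$. Fix $\epsilon>0$ and a sign $s=\pm1$, and let $\delta=\epsilon/v_n$ and $y=\theta+s\delta$. We must show that $P(s(\hat f-y)\ge0)$ is summable. If $y\le0$, then $s=-1$ and the event is empty, so assume $y>0$.

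There is a constant $C\ge1$ such that, for large $n$,
$$|\bar f(h)-\theta|\le\delta/2,\qquad \mathbb E\xi^2\le Ch\delta.$$
In Theorem 1 this holds because $y$ and $\delta$ are fixed, $\bar f(h)\to\theta$, and $\mathbb E\xi^2\le\mathbb E|\xi|\le h(\bar f(h)+y)$. In Theorem 2 it holds because $h\sim p/\theta=o(\delta)$, while $\bar f(h)-\theta=O(h)$ by H4 and $\mathbb E\xi^2=O(h^2)$ by Lemma 5.

With $z=s/(4C)$, formula (A.2) now gives
$$\mathbb E\exp(z\xi)\le1-\frac{h\delta}{8C}+\frac{h\delta}{16C}\le\exp\Big(-\frac{h\delta}{16C}\Big).$$
By (A.1), Markov's inequality and independence,
$$P\big(s(\hat f-y)\ge0\big)\le P\big(zS_n(y)\ge0\big)\le\big(\mathbb E\exp(z\xi)\big)^n\le\exp\Big(-\frac{\epsilon}{16C|T|y}\,\frac{k_n}{v_n}\Big).$$
Since $y$ is bounded, the right side is summable by hypothesis. $\square$

**Proof of Theorem 3.** By Taylor's formula and the symmetry of the window, $\bar f(h)=\theta+O(h^2)$. We have $\theta>0$, since otherwise $\operatorname{var}Z_1(p)\le\mathbb EZ_1(p)=O(p^3)$, contrary to H5.

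Fix $\tau\in\mathbb R$ and take $y=\theta+\tau/\sqrt n$, which is positive for large $n$. Then $h\sim p/\theta$, so the conditions on $k_n$ say that $\sqrt n\,h\to\infty$ and $\sqrt n\,h^2\to0$. For fixed $u\in\mathbb R$, apply (A.2) with $z=iu/(\sqrt n\,h)\to0$. By Lemma 5,
$$\mathbb E\exp\Big(iu\frac{S_n(y)}{\sqrt n\,h}\Big)=\Big(1+\frac{-iu\tau-\sigma^2u^2/2+o(1)}{n}\Big)^n\to\exp\Big(-iu\tau-\frac{\sigma^2u^2}2\Big).$$
Lévy's continuity theorem gives $S_n(y)/(\sqrt n\,h)\xrightarrow{d}\mathcal N(-\tau,\sigma^2)$. By (A.1),
$$P\big(S_n(y)<0\big)\le P\big(\sqrt n(\hat f-\theta)\le\tau\big)\le P\big(S_n(y)\le0\big),$$
and both bounds tend to $\Phi(\tau/\sigma)$. $\square$

**Proof of Corollary 4.** We compare radii, as in [7]. Put $x'=x-\mu(t)$ and $D_n=\sup_s|\bar e_n(s)|$. For all $j$ and $s$, the distance from $X_j(s)-\bar X_n(s)$ to $x-\bar X_n(t)$ differs from $|e_j(s)-x'|$ by at most $2D_n$. The two radii therefore differ by at most $2D_n$, and
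$$v_n\big|1/\hat f_{X_t}(x)-1/\hat f_e(x')\big|\le4v_nD_n/p\to0\quad\text{a.co.}$$
The map $w\mapsto1/w$ is Lipschitz near $f_e(x')$ and near $1/f_e(x')$, so Theorem 2 at $x'$ completes the proof. $\square$

## References

[1] G. Biau, F. Chazal, D. Cohen-Steiner, L. Devroye, C. Rodríguez, A weighted $k$-nearest neighbor density estimate for geometric inference, Electron. J. Stat. 5 (2011) 204–237.

[2] D. Blanke, D. Bosq, Accurate rates of density estimators for continuous-time processes, Statist. Probab. Lett. 33 (1997) 185–191.

[3] J.V. Castellana, M.R. Leadbetter, On smoothed probability density estimation for stationary processes, Stochastic Process. Appl. 21 (1986) 179–193.

[4] P.J. Huber, Robust estimation of a location parameter, Ann. Math. Statist. 35 (1964) 73–101.

[5] B. Labrador, Almost sure convergence of the $k_T$-occupation time density estimator, C. R. Math. Acad. Sci. Paris 343 (2006) 665–669.

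[6] B. Labrador, Strong pointwise consistency of the $k_T$-occupation time density estimator, Statist. Probab. Lett. 78 (2008) 1128–1137.

[7] P. Llop, L. Forzani, R. Fraiman, On local times, density estimation and supervised classification from functional data, J. Multivariate Anal. 102 (2011) 73–86.

[8] D. Loftsgaarden, C. Quesenberry, A nonparametric estimate of a multivariate density function, Ann. Math. Statist. 36 (1965) 1049–1051.

[9] D.S. Moore, J.W. Yackel, Consistency properties of nearest neighbor density function estimators, Ann. Statist. 5 (1977) 143–154.

[10] T. Wagner, Strong consistency of a nonparametric estimate of a density function, IEEE Trans. Syst. Man Cybern. 3 (1973) 289–290.
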